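# An Entropy Criterion for Recursive Neural Filters With Linear Range Transformers

Claude

*Autonomous unpublished manuscript*

*Lo and Yu proposed dynamical range reducers and extenders so that a recurrent network of fixed size could filter a signal whose range keeps growing. This paper determines exactly when linear range transformers achieve this for the following class of problems. The signal is a linear autoregression of any order and spectrum, perturbed by a bounded Lipschitz nonlinearity and nondegenerate Gaussian noise, and it is measured directly in Gaussian noise. The transformers subtract and add the linear prediction of the model. The feedbacks of the network have finite precision, and performance is the long-run average mean square error.*

*Such filters approach the minimum variance if and only if one number, the range entropy, is zero. If it is positive, a fixed gap remains for every network. Closing that gap over N steps from every initial state then requires a feedback memory that grows at least linearly in N.*

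*The criterion is made explicit in two cases. For a scalar signal with a fixed start and drift bounded below by a positive constant, differencing succeeds exactly when the nonlinearity has zero entropy as a function of position. For an almost periodic nonlinearity, linear prediction succeeds uniformly over initial states exactly when the nonlinearity is constant along all modes whose eigenvalues are neither zero nor roots of unity. If the network also receives finitely many samples of the nonlinearity near the latest measurements, one network reaches any prescribed accuracy for all nonlinearities with given bounds.*

**Keywords**—*Almost periodic function, dynamical range extender, dynamical range reducer, entropy, finite-state filter, minimum variance, recursive neural filter, roots of unity.*

## I. INTRODUCTION

Consider a $d$-dimensional signal process and its measurement process,

$$x_{n+1}=AX_n+g(X_n)+w_n,\qquad n\ge0, \tag{1}$$

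$$y_n=x_n+v_n,\qquad n\ge 1-J. \tag{2}$$

Here $X_n=(x_n,\dots,x_{n-J+1})\in\mathbb R^D$ with $D=dJ$, $A$ is an arbitrary $d\times D$ matrix, and $g$ is bounded and Lipschitz. The sequences $w_n$ and $v_n$ are white and Gaussian, with zero means and positive definite covariances. They are independent of each other and of $X_0$, which has finite second moments. The vectors $Y_n$ and $V_n$ are stacked in the same way as $X_n$. The minimum-variance estimate is $E[x_n\mid y^n]$, where $y^n$ denotes all measurements up to time $n$. No stability is assumed, so the signal may drift, oscillate with growing amplitude, or explode.

The synthetic approach of Lo [1] approximates this estimate by a recurrent network. The theorem of Lo and Yu [2] covers a finite horizon $N$ and a compact measurement range, with a number of feedbacks proportional to $N$. For growing signals they introduced range transformers. A range reducer subtracts an auxiliary estimate from the input of the network, and a range extender adds one to its output. For (1) and (2), the natural linear choice is

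$$r_n=y_n-AY_{n-1},\qquad \hat x_n=AY_{n-1}+\beta_n, \tag{3}$$

where the network receives $r_n$ and produces $\beta_n$. For $J=1$ and $A=I$ the reducer is a differencer.

The purpose of (3) is to let one network keep working indefinitely, and the input $r_n$ does have bounded moments. However, the optimal filter uses the shape of $g$ near the current level of the signal, and the reducer removes that level. It was not determined in [2] when a network of fixed size can remain nearly optimal without it.

The closest later result is that of Bishop and Bonilla [3]. They bound the error of a recurrent network at every time, assuming stationary measurements and a finite-dimensional filter recursion that contracts on average. Andrieu *et al.* [4] obtain recurrent observers for deterministic systems confined to a compact set. Feng and Meng [5] determine memory requirements for prediction and generation with finite-alphabet sources. These assumptions exclude the signals for which range transformers were designed.

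We answer the question for (1)–(3), for networks with finite-precision feedbacks and the time-averaged error criterion of [2]. The answer is governed by the *range entropy* $\eta$, which is the amount by which the entropy rate of the reduced signal $x_n-AX_{n-1}$ exceeds that of the driving noise. Theorem 1 shows that arbitrarily small long-run excess error is attainable if and only if $\eta=0$. No stationarity, ergodicity, or filter stability is assumed. Since $\eta$ depends only on the signal, the answer is the same at every positive level of measurement noise.

Theorems 2–4 turn this criterion into conditions on $g$ and $A$. They show that failure occurs in simple models, although the raw measurement always tracks the signal with bounded mean square error. For an undamped oscillator perturbed by $\sin x_n$, success uniformly over initial states depends on whether the frequency is a rational multiple of $\pi$. Theorem 5 removes the obstruction by giving the network local samples of $g$.

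Several ideas in the proofs have earlier sources. The use of the entropy chain rule to justify short windows comes from universal prediction [6], [7], and filtering was related to prediction of individual sequences in [8]. Recovering the signal law from measurement predictions by deconvolution is used in [9]. Tweedie's formula [10] and its stability [11] are familiar in empirical Bayes estimation. Entropy has appeared in other estimation problems, including perfect filtering [12] and estimation over channels [13]. Our notion of a zero-entropy function adapts the completely deterministic sequences of Kamae and Weiss [14], [15]. The role of roots of unity was suggested by the entropy formula for solenoid automorphisms [16], although that formula is not used.

Sections II and III define the filters and the range entropy. Section IV proves the main theorem. Sections V–VII treat three types of range reducer, and Section VIII gives examples.

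## II. SIGNAL PROCESSES AND FINITE-PRECISION NEURAL FILTERS

A linear change of coordinates makes the covariance of $v_n$ the identity. It can be absorbed into the network weights and changes squared errors by a bounded factor, so we assume it has been made. Let $Q$ be the covariance of $w_n$ and $\lambda$ its least eigenvalue. The densities of $v_n$ and $w_n$ are $\varphi$ and $\varphi_Q$.

We assume $g\in\mathcal G$, the set of $\Lambda$-Lipschitz maps $\mathbb R^D\to\mathbb R^d$ bounded by $B$. Positive constants $C,c$ may change from line to line and depend only on $A,Q,B,\Lambda$ unless stated otherwise.

The *reduced signal* is

$$\rho_n=x_n-AX_{n-1}=g(X_{n-1})+w_{n-1},\qquad n\ge1,$$

so that

$$r_n=\rho_n+v_n-AV_{n-1}. \tag{4}$$

We put $\rho_n=0$ for $n\le0$ and write $\rho_{i:j}=(\rho_i,\dots,\rho_j)$. Let $F$ be the companion matrix of $A$, so that $X_{n+1}=FX_n+(\rho_{n+1},0,\dots,0)$. Boundedness of $g$ gives two facts.

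**(F1)** The vector $X_{n+k}-F^kX_n$ is a fixed linear function of $\rho_{n+1:n+k}$, and this function is invertible for $k=J$. Hence, given the signal up to time $n$, the density of $X_{n+J}-F^JX_n$ is at least some $c_R>0$ on the ball $|z|\le R$.

**(F2)** Since $\varphi_Q(\cdot-a)\le C\varphi_{2Q}$ for $|a|\le B$, the law of $r_{n-L+1:n}$ is at most $C^L\gamma_L$ for a fixed Gaussian law $\gamma_L$. This holds for all $n\ge L$, all $g\in\mathcal G$, and all initial laws.

A *finite-state filter* has a finite state set $\mathcal S$ and arbitrary Borel maps $\Phi,\beta$ with

$$s_n=\Phi(s_{n-1},r_n),\qquad \hat x_n=AY_{n-1}+\beta(s_{n-1},r_n).$$

The initial state $s_0$ may depend on $y^0$ and on the law of $X_0$.

A *finite-precision neural filter* is a finite-state filter computed by a multilayer perceptron with output feedbacks, as in [2]. It has one hidden layer of tanh nodes, and its feedbacks are rounded to a finite grid. Any finite size and any finite grid are allowed. The restriction on precision keeps the question meaningful. Exact real feedbacks could sum the inputs and undo the reducer, and exact real arithmetic can extract unlimited information from a single weight [17].

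The excess error is

$$e_n=E\big|\hat x_n-E[x_n\mid y^n]\big|^2 .$$

It equals the mean square error of the filter minus the minimum variance.

Fix a nonempty family $\mathcal L$ of laws for $X_0$. For nonnegative numbers $a_n$ depending on the initial law, put

$$\langle a_n\rangle=\limsup_{N\to\infty}\ \sup_{\mathcal L}\ \frac1N\sum_{n=1}^Na_n .$$

This mean is subadditive and satisfies $\langle a_{n+k}\rangle\le\langle a_n\rangle$ for $k\ge0$. The main cases are a single initial law and the family $\mathcal L_{\rm all}$ of all laws with finite second moments. In the latter case, long transients from distant starting points count.

## III. RANGE ENTROPY

Let $P_X^L$ be the law of $\rho_{1:L}$ given $X_0=X$, and let KL denote relative entropy. Define

$$\eta=\inf_{L\ge1}\ \inf_q\ \frac1L\big\langle E\,\mathrm{KL}(P^L_{X_n}\|q)\big\rangle, \tag{5}$$

where $q$ ranges over probability densities on $\mathbb R^{dL}$. Observe that

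$$E\,\mathrm{KL}(P^L_{X_n}\|q)=-E\log q(\rho_{n+1:n+L})+L\,E\log\varphi_Q(w_0). \tag{6}$$

Thus $\eta$ is the best long-run code length per step for the reduced signal, less that of the noise. Taking $q$ to be a product of copies of $\varphi_Q$ shows that $\eta\le B^2/(2\lambda)$.

The first lemma bounds $\eta$ when a short message about the level makes $g(X_n)$ predictable.

**Lemma 1.** Let $\mathcal M$ be a finite set, $\nu$ a probability law on a Euclidean space, and $G_k(m,\zeta,\rho_{1:k})$, $0\le k<L$, bounded Borel functions. There is a density $q$ with the following property. Suppose that $\zeta$ has law $\nu$ and is independent of the signal, that $m$ is an $\mathcal M$-valued random variable, and that $(m,\zeta,X_n)$ is independent of $(w_n,w_{n+1},\dots)$. Then

$$E\,\mathrm{KL}(P^L_{X_n}\|q)\le\log|\mathcal M|+\frac1{2\lambda}\sum_{k=0}^{L-1}E\big|g(X_{n+k})-G_k(m,\zeta,\rho_{n+1:n+k})\big|^2 .$$

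*Proof:* Put

$$q(\rho_{1:L})=\int\frac1{|\mathcal M|}\sum_{m\in\mathcal M}\prod_{k=0}^{L-1}\varphi_Q\big(\rho_{k+1}-G_k(m,\zeta,\rho_{1:k})\big)\,\nu(d\zeta).$$

In (6), apply Jensen's inequality to the integral, using the independence of $\zeta$ and the signal. Then keep only the realized $m$ in the sum. Factor $k$ becomes $\varphi_Q(w_{n+k}+\Delta_k)$, where $\Delta_k=g(X_{n+k})-G_k$ is independent of $w_{n+k}$. Its contribution to (6) is $\frac12E[\Delta_k^TQ^{-1}\Delta_k]$. ∎

Conversely, small range entropy makes $g(X_n)$ predictable with no message.

**Lemma 2.** For every $\varepsilon>0$ there are an integer $\ell$ and a Borel function $G$ with $|G|\le B$ such that

$$\big\langle E|g(X_n)-G(\rho_{n-\ell+1:n})|^2\big\rangle\le C\eta+\varepsilon .$$

*Proof:* Take $L$ and $q$ nearly optimal in (5). For $0\le k<L$, let $q_k(\cdot\mid\rho_{1:k})$ be the conditional law of $\rho_{k+1}$ under $q$.

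For each coordinate $i$, the function $H_i(a)=P(a+w_{0,i}>0)$ has derivative at least $c$ on $[-B,B]$. Define coordinate $i$ of $G_k(\rho_{1:k})$ as the point of $[-B,B]$ where $H_i$ is closest to $q_k(\rho_{k+1,i}>0\mid\rho_{1:k})$. Pinsker's inequality gives, for $|a|\le B$,

$$|a-G_k|^2\le C\,\mathrm{KL}\big(\varphi_Q(\cdot-a)\,\|\,q_k\big).$$

By the chain rule,

$$\sum_{k=0}^{L-1}E|g(X_{t+k})-G_k(\rho_{t+1:t+k})|^2\le C\,E\,\mathrm{KL}(P^L_{X_t}\|q).$$

Let $G$ be the projection of $L^{-1}\sum_{k<L}G_k(\rho_{n-k+1:n})$ onto the ball of radius $B$, and take $\ell=L$. Convexity of the square and averaging over $t$ prove the claim. ∎

The third lemma will give lower bounds on $\eta$. Fix $N>J$ and $R>0$. Let $X_k(X,\rho)$ be the state reached from $X$ with reduced signal $\rho=\rho_{1:N}$, and put

$$\operatorname{dist}_\rho(X,X')=\sum_{k=0}^{N-J-1}\int_{|z|\le R}\big|g(F^JX_k(X,\rho)+z)-g(F^JX_k(X',\rho)+z)\big|^2dz .$$

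**Lemma 3.** Let $G_k(\rho_{1:k})$, $0\le k<N$, be bounded Borel functions, and put

$$a(X)=\frac1N\sum_{k<N}E_X|g(X_k)-G_k|^2 .$$

Let $\delta>0$, let $\mathcal X\subset\mathbb R^D$, and let $\Omega\subset\mathbb R^{dN}$ be Borel. Suppose that $a(X)\le\delta$ and $P_X^N(\Omega)\ge3/4$ for all $X\in\mathcal X$. Suppose also that $\operatorname{dist}_\rho(X,X')>16N\delta/c_R$ for all $\rho\in\Omega$ and distinct $X,X'\in\mathcal X$. Then $|\mathcal X|\le4e^{N\delta/\lambda}$.

*Proof:* By (F1), we may write $G_{k+J}$ as a function $\hat G_k(\rho_{1:k};z)$ of $\rho_{1:k}$ and $z=X_{k+J}-F^JX_k$. The quantity

$$\sum_{k=0}^{N-J-1}\int_{|z|\le R}\big|g(F^JX_k(X,\rho)+z)-\hat G_k(\rho_{1:k};z)\big|^2dz$$

then has $P^N_X$-mean at most $N\delta/c_R$. Let $\Omega_X$ be the subset of $\Omega$ where it is at most $4N\delta/c_R$. Markov's inequality gives $P_X^N(\Omega_X)\ge1/2$. The sets $\Omega_X$ are disjoint by the triangle inequality.

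Lemma 1 supplies one density $q$ with $\mathrm{KL}(P_X^N\|q)\le N\delta/(2\lambda)$ for all $X\in\mathcal X$. By data processing,

$$\mathrm{KL}(P_X^N\|q)\ge\tfrac12\log\frac1{q(\Omega_X)}-\log2 .$$

Hence $q(\Omega_X)\ge e^{-N\delta/\lambda}/4$. Summing over $\mathcal X$ completes the proof. ∎

## IV. MINIMUM-VARIANCE NEURAL FILTERING OVER AN INFINITE HORIZON

**Theorem 1.** Consider (1)–(3) with $g\in\mathcal G$ and any nonempty family $\mathcal L$.

1) For every $\varepsilon>0$ there is a finite-precision neural filter with $\langle e_n\rangle\le C\eta^{1/6}+\varepsilon$.

2) For every $\eta_*>0$ there is $e_*>0$, depending only on $\eta_*,A,Q,B,\Lambda$, such that if $\eta\ge\eta_*$, every finite-state filter has $\langle e_n\rangle>e_*$.

3) Let $\eta\ge\eta_*$ and $N\ge1$. If a finite-state filter satisfies $N^{-1}\sum_{n=1}^Ne_n\le e_*$ for every deterministic $X_0$, then
$$\log|\mathcal S|\ge\eta N/2-C .$$

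In particular, finite-precision neural filters attain arbitrarily small $\langle e_n\rangle$ if and only if $\eta=0$.

The filter in 3) may be designed for the given $N$, and its weights and computations are unrestricted.

### A. Synthesis of the Filter

If $r=a+v$, with $v$ standard Gaussian and independent of $a$, Tweedie's formula states that $E[v\mid r]=-\nabla\log p(r)$, where $p$ is the density of $r$. Let $p_n$ be the density of $r_n$ given $y^{n-1}$. By (4), it is the convolution of a probability law with $\varphi$, and

$$E[x_n\mid y^n]=y_n+\nabla\log p_n(r_n). \tag{7}$$

Let $\Pi_T$ denote projection onto the ball of radius $T$.

**Lemma 4.** Let $p$ and $q$ be convolutions of probability laws with $\varphi$, and let $\theta=\|p-q\|_1$. For $T\ge1$,

$$\int|\nabla\log p-\Pi_T\nabla\log q|^2\,p\le C\,(T^{-2}+T\theta^{1/2}+T^2\theta).$$

*Proof:* Write $\sigma_p=\nabla\log p$, $\sigma_q=\nabla\log q$, and $f=p-q$. Tweedie's formula and Jensen's inequality give $\int|\sigma_p|^4p\le C$. Hence $\int|\sigma_p-\Pi_T\sigma_p|^2p\le CT^{-2}$.

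For $h>0$, Taylor's formula gives $\|\partial_if\|_1\le2\theta/h+(h/2)\|\partial_i^2f\|_1$. Since $\|\partial_i^2f\|_1\le2\|\partial_i^2\varphi\|_1$, we obtain $\|\nabla f\|_1\le C\theta^{1/2}$.

On $\Gamma=\{|f|\le p/2\}$ we have $p\le2q$. The identity $q(\sigma_p-\sigma_q)=\nabla f-f\sigma_p$ and the Cauchy–Schwarz inequality yield

$$\int_\Gamma|\sigma_p-\sigma_q|\,p\le2\|\nabla f\|_1+2\theta^{1/2}\Big(\int|\sigma_p|^2p\Big)^{1/2}\le C\theta^{1/2}.$$

The complement of $\Gamma$ has $p$-measure at most $2\theta$. Finally, $|\Pi_T\sigma_p-\Pi_T\sigma_q|^2\le\min(2T|\sigma_p-\sigma_q|,\,4T^2)$. ∎

The next lemma allows an additional input, which will be used in Section VII.

**Lemma 5.** Let $\mathcal M$ be a finite subset of a Euclidean space, let $G$ be Borel on $\mathcal M\times\mathbb R^D\times\mathbb R^{d\ell}$ with $|G|\le B$, and let $\delta>0$. There is a finite-precision neural filter with inputs $(r_n,m_n)$ that has the following property. For every $g\in\mathcal G$, every $\mathcal L$, and every choice of $m_n\in\mathcal M$ as a Borel function of $y^n$, put

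$$\delta_n=E|g(X_n)-G(m_n,V_n,\rho_{n-\ell+1:n})|^2 .$$

If $\langle\delta_n\rangle\le\delta$, then $\langle e_n\rangle\le C\delta^{1/6}$.

*Proof:* For $\delta>1$ the zero network suffices. Let $\delta\le1$ and choose an integer $L\ge(\ell+J)/\delta$.

*Step 1: A reference process.* For a fixed sequence $m'_{0:L-1}$, put $v'_k=\rho'_k=0$ for $k\le0$. For $1\le k\le L$, take fresh noises and set

$$G'_k=G(m'_{k-1},V'_{k-1},\rho'_{k-\ell:k-1}),\qquad \rho'_k=G'_k+w'_{k-1},\qquad r'_k=\rho'_k+v'_k-AV'_{k-1}.$$

The density of $(r'_{1:L},v'_{1:L})$ is

$$\tilde q=\prod_{k=1}^L\varphi(v'_k)\,\varphi_Q(\rho'_k-G'_k),\qquad\text{where }\rho'_k=r'_k-v'_k+AV'_{k-1}.$$

Let $q_k(\cdot\mid r'_{1:k-1};m'_{0:k-1})$ be the conditional density of $r'_k$. It is a convolution with $\varphi$. Write $q_{t,k}$ for this density with the actual values $r_{t+1:t+k-1}$ and $m_{t:t+k-1}$ as its conditioning arguments.

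*Step 2: Relative entropy.* Fix $t\ge0$ and condition on $y^t$. Then $m_{t+k}$ is a function of $r_{t+1:t+k}$. Substitute these functions for the $m'_k$ in $\tilde q$. Integrating the factors from last to first shows that the result is still a probability density. Its $r'$-marginal is $\prod_kq_k$.

Given $y^t$ and $V_t$, the true density of $(r_{t+1:t+L},v_{t+1:t+L})$ is $\prod_k\varphi(v_{t+k})\varphi_Q(w_{t+k-1})$. At the true values, the argument of $\varphi_Q$ in factor $k$ of $\tilde q$ is $w_{t+k-1}+\Delta_k$, where

$$\Delta_k=g(X_{t+k-1})-G'_k-A(V_{t+k-1}-V'_{k-1})$$

is independent of $w_{t+k-1}$. We always have $E|\Delta_k|^2\le C$. For $k>\ell+J$, the arguments of $G'_k$ are the true ones and $V'_{k-1}=V_{t+k-1}$, so $E|\Delta_k|^2=\delta_{t+k-1}$.

Averaging over $V_t$ and discarding the $v$-coordinates cannot increase relative entropy. The chain rule therefore gives

$$\sum_{k=1}^LE\,\mathrm{KL}(p_{t+k}\|q_{t,k})\le C(\ell+J)+C\sum_{k=1}^L\delta_{t+k-1}. \tag{8}$$

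*Step 3: A window estimate.* For $n>L$, put

$$\psi_n=\frac1L\sum_{k=1}^L\Pi_T\nabla\log q_{n-k,k}(r_n),\qquad \kappa_n=\frac1L\sum_{k=1}^LE\,\mathrm{KL}(p_n\|q_{n-k,k}),$$

and set both to zero for $n\le L$. Summing (8) over $t$ gives $\langle\kappa_n\rangle\le C\delta$. By (7), Lemma 4, and the inequalities of Pinsker and Jensen,

$$\big\langle E|y_n+\psi_n-E[x_n\mid y^n]|^2\big\rangle\le C(T^{-2}+T\delta^{1/4}+T^2\delta^{1/2}).$$

For $T=\delta^{-1/12}$, this is at most $C\delta^{1/6}$.

*Step 4: The network.* The desired output $r_n+\psi_n$ is a fixed Borel function of $(r_{n-L+1:n},m_{n-L:n-1})$. Let $\mu$ be the product of $\gamma_L$ and counting measure on $\mathcal M^L$. By (F2), it suffices to approximate this function in $L^2(\mu)$. First replace it by a bounded continuous function.

Let the feedbacks form a shift register holding the rounded values of tanh of the last $L$ inputs, coordinate by coordinate. One hidden node loads each new coordinate. One node copies each stored value $s$, because $h^{-1}\tanh(hs)$ rounds to $s$ for small $h$.

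As the grid becomes dense in $(-1,1)$, the inverse tanh of each stored value converges to the corresponding input. By dominated convergence, the desired output is approximated in $L^2(\mu)$ by a bounded function of $(s_{n-1},r_n)$. Networks with one hidden tanh layer are dense in $L^2$ of every finite Borel measure on a Euclidean space [18]. Further nodes in the same layer therefore produce this function to any accuracy.

The output of the network is bounded, so the first $L$ errors do not affect $\langle e_n\rangle$. The construction uses neither $g$ nor the initial law. ∎

*Proof of Theorem 1, part 1):* Combine Lemmas 2 and 5, with $\mathcal M$ a single point. ∎

### B. Necessity of Zero Range Entropy

We show that the state of an accurate filter must describe $g$ near the signal.

A *local model* $M=(\pi,\omega_0,\dots,\omega_J)$ consists of a law $\pi$ on $\mathbb R^D$ and functions $\omega_j\in\mathcal G$. With independent noises, it generates

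$$\Xi_0\sim\pi,\qquad \xi_{j+1}=A\Xi_j+\omega_j(\Xi_j)+w_j,\qquad z_{j+1}=\xi_{j+1}+v_{j+1},\qquad 0\le j\le J,$$

where $\Xi_j=(\xi_j,\dots,\xi_{j-J+1})$. Let $\mathcal K_K$ be the set of local models with $\int|\Xi|^2d\pi\le K$. For Borel functions $\psi=(\psi_1,\dots,\psi_{J+1})$, put

$$\operatorname{err}(M,\psi)=\sum_{j=1}^{J+1}E_M\big|\psi_j(z_{1:j})-E_M[v_j\mid z_{1:j}]\big|^2 .$$

**Lemma 6.** For all $K,\varepsilon>0$ there is $\kappa>0$ with the following property. If $M,M'\in\mathcal K_K$ and some $\psi$ satisfies both $\operatorname{err}(M,\psi)\le\kappa$ and $\operatorname{err}(M',\psi)\le\kappa$, then $|\omega_J(u)-\omega'_J(u)|\le\varepsilon$ for all $|u|\le K$.

*Proof:* Otherwise there are counterexamples $M_i,M'_i,\psi^i$ with $\kappa_i\to0$. By the theorems of Prokhorov and Arzelà–Ascoli, we may assume that the initial laws converge weakly and the functions converge locally uniformly. The limits $M,M'$ have $\omega_J\ne\omega'_J$.

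The laws of $\xi_{1:J+1}$ converge weakly. The densities of $z_{1:j}$ are Gaussian convolutions of their marginals, so they converge pointwise, together with their gradients, to positive limits $p^{(j)}$ and $p'^{(j)}$. In any local model, $E[v_j\mid z_{1:j}]$ is minus the $z_j$-gradient of the logarithm of the density of $z_{1:j}$. The triangle inequality through $\psi_j^i$ and Fatou's lemma give

$$\int\big|\nabla_{z_j}\log(p^{(j)}/p'^{(j)})\big|^2\min(p^{(j)},p'^{(j)})\le\liminf_i4\kappa_i=0 .$$

Thus $p^{(j)}/p'^{(j)}$ does not depend on $z_j$. Integrating out $z_j$ and using induction on $j$ shows that $p^{(j)}=p'^{(j)}$ for all $j$.

The Gaussian characteristic function has no zeros, so $\xi_{1:J+1}$ has the same law under $M$ and $M'$. Now $\Xi_J$ has an everywhere positive density, and $E_M[\xi_{J+1}-A\Xi_J\mid\Xi_J]=\omega_J(\Xi_J)$. By continuity, $\omega_J=\omega'_J$, a contradiction. ∎

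*Proof of Theorem 1, parts 2) and 3):* Given $y^t$, let $M_t$ be the local model in which $\pi$ is the conditional law of $-V_t$ and $\omega_j=g(F^jY_t+\cdot)$. It describes the actual processes in the coordinates

$$\Xi_j=X_{t+j}-F^jY_t .$$

In these coordinates, $z_{1:j}$ and $r_{t+1:t+j}$ are fixed linear functions of each other.

For any finite-state filter, $y_{t+j}-\hat x_{t+j}$ is therefore a function $\psi_j^{s_t}(z_{1:j})$ determined by $s_t$. Moreover,

$$E\operatorname{err}(M_t,\psi^{s_t})=e_{t+1}+\dots+e_{t+J+1}.$$

Fix $K\ge1$ and $\varepsilon>0$, and take $\kappa$ from Lemma 6. For each $s\in\mathcal S$, choose a model $M\in\mathcal K_K$ with $\operatorname{err}(M,\psi^s)\le\kappa$, and call its last function $\hat\omega_s$. If there is no such model, put $\hat\omega_s=0$.

By Lemma 6, $|g(X_{t+J})-\hat\omega_{s_t}(\Xi_J)|\le\varepsilon$ whenever $M_t\in\mathcal K_K$, $\operatorname{err}(M_t,\psi^{s_t})\le\kappa$, and $|\Xi_J|\le K$. By (F1), $\Xi_J$ is a fixed linear function of $V_t$ and $\rho_{t+1:t+J}$, so $E|\Xi_J|^2\le C$. Markov's inequality, applied to the three conditions, gives

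$$E|g(X_{t+J})-\hat\omega_{s_t}(\Xi_J)|^2\le\varepsilon^2+\frac CK+\frac C\kappa\sum_{j=1}^{J+1}e_{t+j}. \tag{9}$$

Apply Lemma 1 with $m=s_n$ and $\zeta=v_{n-J+1:n+L}$. For $k<J$, take $G_k=0$. For $J\le k<L$, put $t=n+k-J$ and take $G_k=\hat\omega_{s_t}(\Xi_J)$. This is a fixed function of $(m,\zeta,\rho_{n+1:n+k})$, because (4) allows the filter to be run from time $n$ to time $t$ on these data. By (9), one density $q$ satisfies, for all $n\ge0$ and all initial laws,

$$E\,\mathrm{KL}(P^L_{X_n}\|q)\le\log|\mathcal S|+C+CL\Big(\varepsilon^2+\frac1K\Big)+\frac C\kappa\sum_{k=1}^Le_{n+k}. \tag{10}$$

Choose $\varepsilon$ and $K$ so that $C(\varepsilon^2+1/K)\le\eta_*/4$, and put $e_*=\kappa\eta_*/(4C)$. If $\langle e_n\rangle\le e_*$, then averaging (10), dividing by $L$, and letting $L\to\infty$ gives $\eta\le\eta_*/2$. This proves 2).

For 3), take $n=0$, $L=N$, and $X_0=X$ in (10). By (5),

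$$N\eta\le\sup_X\mathrm{KL}(P_X^N\|q)\le\log|\mathcal S|+C+N\eta_*/2 .\qquad\blacksquare$$

## V. RANGE REDUCERS BY DIFFERENCING

Let $d=J=1$ and $A=1$. For $T>0$, put

$$\Delta_T(z,z')=\frac1T\int_0^T|g(z+s)-g(z'+s)|^2ds .$$

We say that $g$ has *zero entropy* if the following holds for every $\theta\in(0,1)$. For arbitrarily large $T$, there is a set of at most $e^{\theta T}$ points $z_i$ such that

$$\{z>0:\ \min_i\Delta_T(z,z_i)>\theta\}$$

has upper density at most $\theta$ in the positive half-line. In words, subexponentially many patterns approximately describe most long stretches of $g$.

**Theorem 2.** Let $x_{n+1}=x_n+g(x_n)+w_n$ with $x_0=0$, $g\in\mathcal G$, and $g\ge b>0$. Then $\eta=0$ if and only if $g$ has zero entropy.

*Proof:* Constants may here depend on $b$. Put $S_k=\rho_1+\dots+\rho_k$ and $W_k=w_0+\dots+w_{k-1}$. From any start,

$$bk+W_k\le S_k\le Bk+W_k .$$

*Occupation estimates.* Let $u(x,z)$ be the sum over $k\ge1$ of the densities of $x_k$ at $z$, given $x_0=x$. We claim that

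$$u(x,z)\le C\ \text{ for all }z,\qquad u(x,z)\ge c\ \text{ for }z\ge x. \tag{11}$$

By the strong Markov property, the expected number of visits to a unit interval is at most $C_1=1+\sum_{k\ge1}P(bk+W_k\le1)<\infty$. Since $u(x,z)=\sum_{k\ge0}E_x\varphi_Q(z-x_k-g(x_k))$, summing over unit intervals gives the upper bound.

The expected number of jumps from below $z-K$ to above $z+K$ is at most $C_1\sum_{j\ge0}P(B+w_0>2K+j)$. This is below $1/2$ for a fixed large $K$. Since $x_k\to\infty$, a signal started at $x\le z$ visits $[z-K,z+K]$ with probability at least $1/2$. Hence $u(x,z)\ge\varphi_Q(K+B)/2$, which proves (11).

For bounded Borel $f\ge0$, let $\bar f=\limsup_{Z\to\infty}Z^{-1}\int_0^Zf$. The probabilities $P(S_n\notin[bn/2,\,2Bn])$ have a summable bound that does not depend on the start. Thus (11) gives

$$c\int_0^{bN/2}f-O(1)\le\sum_{n=1}^NEf(x_n)\le C\int_0^{2BN}f+O(1),$$

and therefore

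$$c\bar f\le\langle Ef(x_n)\rangle\le C\bar f. \tag{12}$$

*Sufficiency.* Take $\theta$, $T$, and $z_i$ as in the definition, and put $L=\lfloor T/(2B)\rfloor$. Let $f(x)=\min_i\Delta_T(x,z_i)$, so that $\bar f\le C\theta$. In Lemma 1, let $m$ be a minimizing index for $x_n$, and take $G_k=g(z_m+S_k)$.

By (11) and the same tail bound, the sum of the $L$ prediction errors, given $x_n=x$, is at most $C+CTf(x)$. Lemma 1 and (12) give $\eta\le(C+C\theta T)/L$. Letting $T\to\infty$ and then $\theta\to0$ proves $\eta=0$.

*Necessity.* Suppose that $\eta=0$ and fix $\theta\in(0,1)$. For large $T$, put $N=\lceil2T/b\rceil+2\le3T/b$ and

$$\Omega=\Big\{S_{N-2}\ge T,\quad \sum_{k=1}^N|\rho_k|1_{\{|\rho_k|>R\}}\le\frac{\theta T}{2B^2}\Big\}.$$

By Markov's inequality, we can choose $R$ independently of $T$ so that $P^N_x(\Omega)\ge3/4$ for all $x$ and all large $T$.

On $\Omega$, the intervals $[S_k-R,S_k+R]$, $0\le k\le N-2$, cover $[0,T]$ except for a set of measure at most $\theta T/(2B^2)$. Hence $\Delta_T(z,z')>\theta$ implies

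$$\operatorname{dist}_\rho(z,z')>\theta T/2\ge\theta bN/6\qquad(\rho\in\Omega).$$

Choose $\delta>0$ with $16\delta/c_R\le\theta b/6$ and $3\delta/(b\lambda)\le\theta/2$.

For any $\delta'>0$, Lemma 2 gives a predictor $G$ with window $\ell$ and mean error at most $\delta'$. In Lemma 3, take $G_k=G(\rho_{k-\ell+1:k})$ for $k\ge\ell$ and $G_k=0$ otherwise. The Markov property gives $\langle Ea(x_n)\rangle\le\delta'+B^2\ell/N$. By (12), if $\delta'$ is small and $T$ is large, the set $\{a>\delta\}$ has upper density at most $\theta$.

By Lemma 3, a subset of $\{a\le\delta\}$ whose distinct points satisfy $\Delta_T>\theta$ has at most $4e^{\theta T/2}\le e^{\theta T}$ elements. A maximal such subset supplies the required points $z_i$. ∎

## VI. RANGE REDUCERS BY LINEAR PREDICTION

We return to arbitrary $d$, $J$, and $A$. A function $g$ is *almost periodic* if it is a uniform limit of trigonometric polynomials. We use two standard facts [19]. First, the averages of $g(X)e^{-i\xi\cdot X}$ over balls of radius $R$ converge as $R\to\infty$, uniformly in the center, to a coefficient $\hat g(\xi)$. The vectors $\xi$ with $\hat g(\xi)\ne0$ are the *frequencies* of $g$. Second, the approximating polynomials can be chosen to use only these frequencies. Consequently, $g$ is constant along a subspace if and only if all its frequencies annihilate that subspace.

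### A. Arbitrary Initial States

Let $\mathcal U$ be the real invariant subspace of $F$ belonging to the eigenvalues that are neither zero nor roots of unity, with generalized eigenvectors included.

**Theorem 3.** Let $g\in\mathcal G$ be almost periodic and let $\mathcal L=\mathcal L_{\rm all}$. Then $\eta=0$ if and only if $g(X+u)=g(X)$ for all $X\in\mathbb R^D$ and $u\in\mathcal U$.

*Proof:* *Sufficiency.* Approximate $g$ within $\varepsilon$ by a trigonometric polynomial whose frequencies annihilate $\mathcal U$. Let $p\ge1$ be a common multiple of the orders of those eigenvalues that are roots of unity. The matrix $F^D(F^p-I)^D$ maps $\mathbb R^D$ into $\mathcal U$. For each frequency $\xi$ and each $k=D+a+pj$, with $0\le a<p$ and $j\ge0$, it follows that

$$\xi\cdot F^kX=\sum_{h=0}^{D-1}\binom jh\,\xi\cdot F^{D+a}(F^p-I)^hX .$$

Let the message $m$ record the finitely many numbers $\xi\cdot F^{D+a}(F^p-I)^hX_n$ modulo $2\pi$, each within $L^{-D}$. Then $\log|\mathcal M|=O(\log L)$.

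The binomial coefficients are integers, so $m$ determines every phase $\xi\cdot F^kX_n$, $D\le k<L$, modulo $2\pi$ within $D/L$. By (F1), $m$ and $\rho_{n+1:n+k}$ then determine $g(X_{n+k})$ within $\varepsilon+O(1/L)$. Lemma 1 with $L\to\infty$ gives $\eta\le\varepsilon^2/(2\lambda)$, and $\varepsilon$ is arbitrary.

*Necessity.* Suppose that a frequency $\xi$ does not annihilate $\mathcal U$. Let $\chi$ be the monic polynomial of least degree with $\chi(F^T)\xi=0$. It has a root $\alpha$ that is neither zero nor a root of unity. Otherwise $\chi(F)$ would be invertible on $\mathcal U$, and $\xi$ would annihilate $\mathcal U$.

We claim that for some integer $s\ge J$, the number $\alpha^s$ is not a root of any nonzero polynomial with coefficients in $\{-1,0,1\}$. All roots of such polynomials are algebraic integers of modulus less than $2$. If the claim failed, $\alpha$ would be an algebraic integer, and every conjugate $\alpha'$ would satisfy $|\alpha'|^s<2$ for all $s\ge J$. Kronecker's theorem [20] states that a nonzero algebraic integer whose conjugates all lie in the closed unit disc is a root of unity. This proves the claim.

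Put $\xi_j=(F^T)^{sj}\xi$ for $1\le j\le K$. These vectors satisfy no nontrivial linear relation with coefficients in $\{-1,0,1\}$, because the corresponding polynomial would vanish at $\alpha^s$. The Riesz product

$$H(u)=\prod_{j=1}^K\big(1+\tfrac12\cos(\xi_j\cdot u)\big)$$

therefore has constant term one.

Call $u$ *small* if $\sum_j(1-\cos(\xi_j\cdot u))\le K/4$. By concavity,

$$\log(1+t/2)\ge\log\tfrac32-\tfrac12(1-t)\log3\qquad(|t|\le1),$$

so $H(u)\ge e^{K/4}$ for small $u$. If $u\sim N(0,\tau^2I)$, then $EH(u)\to1$ as $\tau\to\infty$. For large $\tau$, the probability that $u$ is small is thus at most $2e^{-K/4}$. Choosing independent Gaussian points and taking a union bound over pairs gives a set $\mathcal X$ of $\lfloor e^{K/8}\rfloor$ points in which no two have a small difference.

Let $\varepsilon_R\to0$ bound the error of the ball averages that define $\hat g(\xi)$, and let $\mathrm{vol}_R$ be the volume of the ball. For any $Z$, the Cauchy–Schwarz inequality against $e^{-i\xi\cdot(Z+z)}$ gives

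$$\begin{aligned}\int_{|z|\le R}|g(Z+z+F^{sj}u)-g(Z+z)|^2dz&\ge\mathrm{vol}_R\big(|\hat g(\xi)|\,|e^{i\xi_j\cdot u}-1|-2\varepsilon_R\big)_+^2\\&\ge\mathrm{vol}_R\big(|\hat g(\xi)|^2(1-\cos(\xi_j\cdot u))-4\varepsilon_R^2\big).\end{aligned}$$

Fix $R$ with $4\varepsilon_R^2\le|\hat g(\xi)|^2/8$ and put $N=sK+1$. Since $X_k(X',\rho)-X_k(X,\rho)=F^k(X'-X)$, the terms with $k=sj-J$ give

$$\operatorname{dist}_\rho(X,X')\ge\mathrm{vol}_R\,|\hat g(\xi)|^2K/8$$

for every $\rho$ and all distinct $X,X'\in\mathcal X$.

If $\eta=0$, then for every $\delta>0$, Lemma 2 provides predictors with $a(X)\le\delta$ for all $X$ and all large $N$. For small $\delta$, Lemma 3 with $\Omega=\mathbb R^{dN}$ yields

$$\lfloor e^{K/8}\rfloor\le4e^{(sK+1)\delta/\lambda}$$

for all large $K$. This is impossible when $s\delta/\lambda<1/8$. ∎

**Corollary.** Let $d=1$, $A=(A_1,\dots,A_J)$, and $\mathcal L=\mathcal L_{\rm all}$. Let $g\in\mathcal G$ be a nonconstant almost periodic function of $x_n$ alone. Then $\eta=0$ if and only if $1-\sum_jA_jz^j$ divides $(1-z^p)^k$ for some $p,k\ge1$.

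*Proof:* The divisibility condition says that every nonzero eigenvalue of $F$ is a root of unity, that is, $\mathcal U=\{0\}$. A nonzero eigenvalue $\alpha$ has the eigenvector $(1,\alpha^{-1},\dots,\alpha^{1-J})$, whose real part has first coordinate one. Hence $g$ is constant along $\mathcal U$ exactly when $\mathcal U=\{0\}$. ∎

For these nonlinearities, the successful reducers are precisely the factors of repeated seasonal differencers.

### B. Explosive Modes

Let $\mathcal U_+$ be the real invariant subspace of $F$ belonging to the eigenvalues of modulus greater than one. For these modes the obstruction is present from every initial state.

**Theorem 4.** Let $g\in\mathcal G$ and $\mathcal L$ be arbitrary. If $\eta=0$, then

$$\langle E|g(X_n+u)-g(X_n)|^2\rangle=0\qquad\text{for every }u\in\mathcal U_+ .$$

In particular, if $g$ is almost periodic and not constant along $\mathcal U_+$, then $\eta>0$ for every $\mathcal L$.

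*Proof:* Take a predictor $G$ from Lemma 2 with window $\ell$ and mean error at most $\delta$. On $\mathcal U_+$, the vectors $F^{-k}u$ are defined and decay exponentially. Fix $n\ge\ell+J$. Let $u_m$ be the first block of $F^{m-n}u$ for $n-\ell-J<m\le n$, and put $u_m=0$ for smaller $m$. Stack these vectors into $U_m$.

The path $x'_m=x_m+u_m$ has the same initial state and the same $\rho_{n-\ell+1:n}$ as $x_m$, while $X'_n=X_n+u$. It satisfies (1) with the additional drift

$$f_m(X')=g(X'-U_m)-g(X')+u_{m+1}-AU_m .$$

Since $g$ is Lipschitz, $\sum_{m<n}\sup|f_m|^2\le C_u$, independently of $n$ and $\ell$. Successive Gaussian integration shows that the likelihood ratio of the shifted path with respect to the original path has second moment at most $e^{C_u/\lambda}$. By the Cauchy–Schwarz inequality,

$$E|g(X_n+u)-G|^2\le2B\,e^{C_u/(2\lambda)}\big(E|g(X_n)-G|^2\big)^{1/2}.$$

Averaging over $n$, using the triangle inequality, and letting $\delta\to0$ proves the first statement.

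If $g$ is almost periodic and $g(\cdot+u)-g$ is not identically zero, this difference has a nonzero Fourier coefficient. Its square integral over balls of some fixed radius is then bounded below, uniformly in the center. By (F1), $E|g(X_n+u)-g(X_n)|^2$ is bounded below for $n\ge J$. ∎

## VII. RANGE REDUCERS BY LOCAL SAMPLING

The proof of Theorem 1 identifies the missing information as the shape of $g$ near the signal. When $g$ can be evaluated, a preprocessor can supply this information in a bounded range.

A *range reducer by local sampling* uses a finite set $U\subset\mathbb R^D$. It sends the network $r_n$ together with the vector $m_n$ of rounded values $g(Y_n+u)$, $u\in U$.

**Theorem 5.** For given $A,Q,B,\Lambda$ and $\varepsilon>0$, there are a finite set $U$, a rounding rule, and one finite-precision neural filter with inputs $(r_n,m_n)$ such that $\langle e_n\rangle\le\varepsilon$ for every $g\in\mathcal G$, with $\mathcal L=\mathcal L_{\rm all}$.

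*Proof:* Let $U$ be an $h$-net of the ball of radius $K$ in $\mathbb R^D$. Round each sample to a finite $h$-net of the ball of radius $B$ in $\mathbb R^d$. Let $G(m,V)$ be the entry of $m$ that belongs to a point of $U$ nearest to $-V$. Since $X_n=Y_n-V_n$,

$$E|g(X_n)-G(m_n,V_n)|^2\le(\Lambda+1)^2h^2+4B^2P(|V_0|>K).$$

The right side can be made arbitrarily small, and $G$ does not depend on $g$. Apply Lemma 5. ∎

## VIII. EXAMPLES

In each example the measurements are given by (2). We say that the transformers (3) *succeed* if finite-precision neural filters attain arbitrarily small $\langle e_n\rangle$.

*Example 1:* The sixth numerical example of [2] has the signal

$$x_{n+1}=x_n+1.2\sin x_n+1.21+w_n ,$$

and was tested there for 150 time points. By Theorems 1 and 3, differencing succeeds over an infinite horizon, uniformly over all initial laws. The extender need only add $y_{n-1}$, and no initial estimate has to be loaded.

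*Example 2:* Let $h(s)=\max(0,\frac12-|s-\frac12|)$ and

$$x_{n+1}=x_n+1+\sum_{j\ge0}a_jh(x_n-j)+w_n,\qquad x_0=0,\quad a_j\in\{0,1\}.$$

The Thue–Morse sequence has $O(T)$ words of length $T$. For this choice of $a_j$, the drift has zero entropy and differencing succeeds.

If $a_j$ is a normal sequence, differencing fails. To see this, consider two points with $\Delta_T\le\theta$ to the same $z_i$ whose fractional parts differ by at most $\sqrt\theta$. The words of length $\lfloor T\rfloor$ starting at their integer parts differ in at most $C\theta T+C$ places. For small $\theta$, any $e^{\theta T}$ points $z_i$ therefore account for a vanishing fraction of all words, and normality excludes zero entropy. The binary Champernowne sequence is normal, so failure can occur even when a short program computes $g$.

*Example 3:* Consider

$$x_{n+1}=2(\cos\omega)\,x_n-x_{n-1}+\sin x_n+w_n .$$

By the Corollary, the transformers succeed uniformly over initial laws if and only if $\omega/\pi$ is rational. This includes the constant-velocity case $\omega=0$.

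*Example 4:* For $x_{n+1}=2x_n+\sin x_n+w_n$, Theorem 4 shows that the transformers fail even when $x_0=0$ is known. By Theorem 5, local sampling restores arbitrary accuracy here and in the failing cases of Examples 2 and 3.

## IX. CONCLUSION

For the model (1) and (2), finite-precision feedbacks, and the long-run average error, the following has been established.

1) The linear range transformers (3) permit virtually optimal neural filtering if and only if the range entropy is zero.

2) Uniformly over initial states, there is a dichotomy in feedback memory. Either a fixed memory reaches each prescribed accuracy over all long horizons, or sufficiently high accuracy requires memory at least proportional to the horizon.

3) For a scalar signal with positive drift bounded away from zero and a fixed start, the condition is zero entropy of the nonlinearity. For almost periodic nonlinearities and arbitrary starts, it is the condition on roots of unity in Theorem 3.

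4) With local samples of the nonlinearity, one network for each accuracy serves the whole class $\mathcal G$.

The positive results assert the existence of networks and do not analyze their training. They bound time averages, so they do not imply the pointwise-in-time bounds of [3] where both apply. The negative results concern (3) and do not cover transformers that evaluate $g$ or keep their own real-valued state. Nonlinear sensors, such as the one in the fifth example of [2], are outside the present model.

## REFERENCES

[1] J. T. Lo, "Synthetic approach to optimal filtering," *IEEE Trans. Neural Networks*, vol. 5, pp. 803–811, 1994.

[2] J. T. Lo and L. Yu, "Recursive neural filters and dynamical range transformers," *Proc. IEEE*, vol. 92, pp. 514–535, 2004.

[3] A. N. Bishop and E. V. Bonilla, "Recurrent neural networks and universal approximation of Bayesian filters," in *Proc. AISTATS*, 2023, arXiv:2211.00335.

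[4] V. Andrieu, P. Bernard, L. Brivadis, L. Praly, and C. Wolf, "Provable state estimation with recurrent models," arXiv:2611.09217, 2026.

[5] P. Feng and C. Meng, "Recursive memory for prediction and generation," arXiv:2611.13760, 2026.

[6] M. Feder, N. Merhav, and M. Gutman, "Universal prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 38, pp. 1258–1270, 1992.

[7] V. Sharan, S. Kakade, P. Liang, and G. Valiant, "Prediction with a short memory," in *Proc. 50th ACM Symp. Theory of Computing*, 2018.

[8] T. Weissman, E. Ordentlich, M. J. Weinberger, A. Somekh-Baruch, and N. Merhav, "Universal filtering via prediction," *IEEE Trans. Inform. Theory*, vol. 53, pp. 1253–1264, 2007.

[9] R. van Handel, "Uniform observability of hidden Markov models and filter stability for unstable signals," *Ann. Appl. Probab.*, vol. 19, pp. 1172–1199, 2009.

[10] B. Efron, "Tweedie's formula and selection bias," *J. Amer. Statist. Assoc.*, vol. 106, pp. 1602–1614, 2011.

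[11] W. Jiang and C.-H. Zhang, "General maximum likelihood empirical Bayes estimation of normal means," *Ann. Statist.*, vol. 37, pp. 1647–1684, 2009.

[12] H. Furstenberg, "Disjointness in ergodic theory, minimal sets, and a problem in Diophantine approximation," *Math. Systems Theory*, vol. 1, pp. 1–49, 1967.

[13] C. Kawan and S. Yüksel, "On optimal coding of non-linear dynamical systems," *IEEE Trans. Inform. Theory*, vol. 64, pp. 6816–6829, 2018.

[14] T. Kamae, "Subsequences of normal sequences," *Israel J. Math.*, vol. 16, pp. 121–149, 1973.

[15] B. Weiss, *Single Orbit Dynamics*. Providence, RI: Amer. Math. Soc., 2000.

[16] D. Lind and T. Ward, "Automorphisms of solenoids and p-adic entropy," *Ergodic Theory Dynam. Systems*, vol. 8, pp. 411–419, 1988.

[17] H. T. Siegelmann and E. D. Sontag, "Analog computation via neural networks," *Theoret. Comput. Sci.*, vol. 131, pp. 331–360, 1994.

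[18] K. Hornik, "Approximation capabilities of multilayer feedforward networks," *Neural Netw.*, vol. 4, pp. 251–257, 1991.

[19] M. A. Shubin, "Almost periodic functions and partial differential operators," *Russian Math. Surveys*, vol. 33, no. 2, pp. 1–52, 1978.

[20] L. Kronecker, "Zwei Sätze über Gleichungen mit ganzzahligen Coefficienten," *J. Reine Angew. Math.*, vol. 53, pp. 173–175, 1857.
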